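# Tiny data for projective clustering: Constant-size coresets for the optimum, and why the constant is doubly exponential

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every finite set $P\subset\mathbb R^d$ has a subset $S$, of size depending only on $j$, $k$ and $\varepsilon$, such that the smallest radius at which $k$ affine $j$-subspaces cover $S$ is within a factor $1+\varepsilon$ of that for $P$. Nothing is assumed about the coordinates. For the sum of squared distances we prove the existence of a sampling distribution under which a constant number of projected points, plus an additive constant, preserves the optimal cost. These coresets preserve the optimal value only. Preserving the cost of every query is known to be impossible.

Both results come from a Helly-type theorem. Take a finite family of sets in $\mathbb R^D$, each a union of $k$ arbitrary convex pieces. If every $h$ of them have a common point, then all of them do once each piece is dilated by $1+\varepsilon$. For fixed $\varepsilon$, $D\ge3$ and $k\ge D^2$, the least such $h$ is $\exp(k^{\Theta(D)})$.

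Our coresets have doubly exponential size, and this is unavoidable. For $k$ hyperplanes in $\mathbb R^{2k}$, preserving the radius within any given factor can require $2^{2^{\Omega(k)}}$ points. The same holds for running time. The radius for $k$ hyperplanes in $\mathbb R^{2k}$ can be $(1+\varepsilon)$-approximated in expected time $(1/\varepsilon)^{2^{\mathrm{poly}(k)}}$ times a polynomial. Under the Exponential Time Hypothesis, time $2^{2^{o(k)}}$ times a polynomial does not give even a factor $2^n$ for $n$ points, for either objective.

## 1 Introduction

**Tiny data.** Feldman, Schmidt and Sohler [16] showed that for $k$-means and PCA any input can be replaced by a number of points that depends neither on its size $n$ nor on its dimension $d$. The third problem in their title is *projective clustering*, in which $k$ affine subspaces of dimension $j$ are fitted to the points. For this problem their bound needs integer coordinates, and an erratum [17] records that it also depends on $n$.

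The obstacle is an example of Har-Peled [19]. Already for two planes in $\mathbb R^3$, every input point can be the only one that is far from some query. A subset that approximates all queries must then keep every point.

**Coresets for the optimum.** The example concerns particular queries, and it leaves a basic question open. If a point set cannot be fitted well by $k$ subspaces, is a constant number of its points always responsible? This is the notion of coreset used for enclosing balls and other containment problems [6, 9]: a small subset with almost the same optimum. For $j,k\ge2$ and unrestricted coordinates, we know of no earlier bound on its size that is independent of $n$.

We show that the answer is yes for all $j$ and $k$, in every dimension. We also show that the size must be doubly exponential in general, as must the parameter dependence of an otherwise polynomial approximation algorithm, assuming the Exponential Time Hypothesis. Projective clustering thus has tiny data, but of a different order of magnitude than $k$-means.

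**Unions of convex sets.** In suitable coordinates, the solutions that serve one input point form a union of $k$ convex sets. Helly's theorem fails for such unions, even for pairs of intervals. We show that an arbitrarily small dilation restores it.

Earlier constructions group points by their distance from a flat. They need one group per scale, which is why they need a grid. We instead solve the problem on the flat by induction. If no solution lies there, the certificate of this fact confines the distance of every solution from the flat to a bounded number of scales.

For the lower bounds we use many scales to store information. Two real numbers can hold a symbol from an arbitrarily large alphabet, and a counter with $O(\ell)$ variables forces a string of $2^\ell$ bits into such a pair.

## 2 Related work

**Points, lines and a single subspace.** For the covering radius, coresets of size independent of $n$ are known for $j=0$ [7]. In fixed dimension they are also known for $k=1$ [1] and for $j=1$ [2]. See [10] for recent algorithms for two lines.

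**Projective clustering ($j,k\ge2$).** Har-Peled [19] gave a near-linear algorithm for two slabs in $\mathbb R^3$ that avoids coresets. For integer coordinates bounded by $\Delta$, Edwards and Varadarajan [14] constructed coresets for all queries, of size polylogarithmic in $\Delta$. Varadarajan and Xiao [31] extended this to sums of distances, and Tukan et al. [30] give the bound $(8j^3\log(d\Delta))^{O(jk)}$. Our Lemma 5.3 descends from the simplex argument of [14], and geometric scales are the basis of the example in [19].

**Running time.** The problem is NP-hard for lines in the plane [27]. For fixed $j$ and $k$ there are polynomial-time approximation schemes whose exponents depend on the parameters [13, 20]. A singly exponential parameter dependence, with a fixed polynomial in the input size, suffices for approximating $k$-means [15] and for covering points exactly by $k$ hyperplanes [23].

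**Helly-type theorems.** There is no Helly-type theorem for piercing by $k$ points, even for boxes [12] or for translates of a hexagon [22]. The known theorems for unions of convex sets assume that intersections of members again have few pieces [3, 5, 25]. We make no such assumption and dilate instead. Lemma 5.2 uses the method of Alon and Kleitman [4], which combines duality with nets.

**Dimension reduction.** For sums of squares we use the main theorem of [16]. For the radius we add one input point at a time to a subspace, as in [20, 28, 29].

## 3 Background and Notation

**Flats and costs.** Throughout, $k\ge1$, $0\le j<d$ and $0<\varepsilon\le1/2$. A *$j$-flat* is an affine subspace of dimension $j$, and a *query* is a union of $k$ such flats. Every query lies in a linear subspace of dimension at most $\kappa=k(j+1)$. For a finite set $P\subset\mathbb R^d$, put
$$\operatorname{rad}(P)=\min_Q\max_{p\in P}\operatorname{dist}(p,Q),\qquad \operatorname{opt}(P)=\min_Q\sum_{p\in P}\operatorname{dist}^2(p,Q),$$
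where $Q$ ranges over queries. If the points have weights, the sum is weighted. We identify a matrix with the multiset of its rows. The orthogonal projection onto $W$ is $\Pi_W$.

**Dilations.** For a convex set $K$ and $\rho\ge1$, let
$$K^\rho=K+\tfrac{\rho-1}{2}(K-K).$$
If $K$ is centrally symmetric, this scales $K$ by $\rho$ about its center. Dilation is monotone in $K$, commutes with affine maps, and satisfies $(K^\rho)^\sigma=K^{\rho\sigma}$. In particular, for every affine map $\phi$,
$$\{x:\|\phi(x)\|\le r\}^\rho\subseteq\{x:\|\phi(x)\|\le\rho r\}.\tag{3.1}$$

A *$k$-union* is a union of at most $k$ specified convex sets, its *pieces*. It is dilated piece by piece.

DEFINITION 1. *The number $h(D,k,\rho)$ is the least $N$ with the following property. If every $N$ or fewer members of a finite family of $k$-unions in $\mathbb R^D$ have a common point, then the $\rho$-dilates of all members have a common point.*

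For weights $w\ge0$ on such a family, $|w|$ is the total weight and $\operatorname{miss}(x,w)$ is the weight of the members that do not contain $x$. We write $\operatorname{miss}^\rho(x,w)$ for the same quantity after dilation.

**Range spaces.** We use the following standard facts [18, 24, 26]. Consider a range space of VC-dimension at most $V\ge1$, a probability distribution on its ground set, and $\eta\le1/2$.

- With probability $0.95$, a sample of size $O(V/\eta^2)$ estimates the probabilities of all ranges within $\eta$.
- With probability $0.95$, a sample of size $O((V/\eta)\log(1/\eta))$ meets every range of probability above $\eta$.
- The dual range space has VC-dimension less than $2^{V+1}$.

Ranges defined by $s$ polynomial inequalities of constant degree in $D$ real parameters have VC-dimension $O(D\log 2s)$. An arrangement of $s$ hyperplanes in $\mathbb R^D$ has at most $(2s+1)^D$ faces.

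**Principal components.** Let $A_m$ be a best rank-$m$ approximation of an $n\times d$ matrix $A$. Write $\operatorname{dist}^2(A,Q)$ for the sum of squared distances from its rows to $Q$. Theorem 4.1 of [16] states that for some $m=O(\kappa/\varepsilon^2)$, and for every compact set $Q$ in a $\kappa$-dimensional subspace,
$$\big|\operatorname{dist}^2(A_m,Q)+\|A-A_m\|_F^2-\operatorname{dist}^2(A,Q)\big|\le\varepsilon\operatorname{dist}^2(A,Q).\tag{3.2}$$
This covers queries too, since only finitely many nearest points matter. If the bound on $m$ exceeds $d$, we take $m=d$.

## 4 Our results

**Coresets.** Our main result needs no grid and no bound on the spread.

THEOREM 4.1. *Every finite set $P\subset\mathbb R^d$ has a subset $S$ with*
$$\operatorname{rad}(P)\le(1+\varepsilon)\operatorname{rad}(S)\qquad\text{and}\qquad|S|\le2^{2^{\operatorname{poly}(j,k,1/\varepsilon)}}.$$
*There is also such a subset of size at most $(1/\varepsilon)^{2^{\operatorname{poly}(d,k)}}$.*

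For sums, free weights could be rescaled to match any optimum. We therefore require the weights of an unbiased sample.

THEOREM 4.2. *Let $A$ be an $n\times d$ matrix. There are $m=O(\kappa/\varepsilon^2)$, $N\le2^{2^{\operatorname{poly}(j,k,1/\varepsilon)}}$ and positive probabilities $\pi_1,\dots,\pi_n$ such that the following holds. Let $S$ consist of $N$ rows of $A_m$ drawn independently from $\pi$, where a draw of row $i$ has weight $1/(N\pi_i)$. With probability at least $0.9$,*
$$\big|\operatorname{opt}(S)+\|A-A_m\|_F^2-\operatorname{opt}(A)\big|\le\varepsilon\operatorname{opt}(A).$$

These coresets preserve the optimal value. We do not claim that they can be merged, or that every optimal query for $S$ is good for the input. Theorem 4.2 asserts only that $\pi$ exists.

**Helly numbers.** The geometric result behind both theorems is the following.

THEOREM 4.3. *For all $D,k\ge1$ we have $h(D,k,1+\varepsilon)\le(1/\varepsilon)^{(2kD)^{O(D)}}$. For $D\ge3$, $k\ge2D$ and every $\rho\ge1$,*
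$$h(D,k,\rho)\ge2^{\lfloor k/D\rfloor^{\lfloor(D-1)/2\rfloor}}.$$
*Hence $\log h(D,k,1+\varepsilon)=k^{\Theta(D)}$ for fixed $\varepsilon$, $D\ge3$ and $k\ge D^2$.*

The tuples $(x_1,\dots,x_k)$ that pierce a convex set $K\subseteq\mathbb R^d$ form a $k$-union in $\mathbb R^{dk}$, with pieces $\{x_i\in K\}$. This gives a piercing theorem for convex sets of arbitrary and unrelated shapes.

COROLLARY 4.1. *If every $h(dk,k,1+\varepsilon)$ or fewer members of a finite family of convex sets in $\mathbb R^d$ can be pierced by $k$ points, then $k$ points pierce all their $(1+\varepsilon)$-dilates.*

**The size is doubly exponential.** This remains true however poor an approximation we accept.

THEOREM 4.4. *Let $k\ge6$, $d=2k$, $j=d-1$ and $M=2^{2^{\lfloor(k-2)/4\rfloor}}$. For every $\alpha\ge1$ there is a finite set $P\subset\mathbb Q^d$ such that:*

1. *Every subset $S$ with fewer than $M$ points has $\operatorname{rad}(S)<\operatorname{rad}(P)/\alpha$.*
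2. *Let $S$ be a random weighted subset of expected size at most $M/4$, in which every point of $P$ has expected weight at most $1$. Then $\operatorname{opt}(S)<\operatorname{opt}(P)/\alpha$ with probability at least $1/2$.*

**So is the running time.** The Exponential Time Hypothesis (ETH) [21] says that for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c\nu})$.

THEOREM 4.5. *Consider inputs of $n$ points whose coordinates are rationals with $B$ bits.*

1. *A subset as in Theorem 4.1 of size $(1/\varepsilon)^{2^{\operatorname{poly}(d,k)}}$, and its radius, can be computed in expected time $(1/\varepsilon)^{2^{\operatorname{poly}(d,k)}}\cdot n\,(B+\log n)^{O(1)}$.*
2. *Under ETH, no algorithm approximates $\operatorname{rad}(P)$ or $\operatorname{opt}(P)$ within a factor $2^n$, for $k$ hyperplanes in $\mathbb R^{2k}$, in time $2^{2^{o(k)}}(nB)^{O(1)}$. The same holds for randomized algorithms under the randomized ETH.*

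Since $\operatorname{rad}^2\le\operatorname{opt}\le n\operatorname{rad}^2$, the first part also approximates $\operatorname{opt}$ within $O(n)$. Thus, for both objectives, the hardness in the second part is matched up to a polynomial in the second exponent. The hard inputs have coordinates with $\operatorname{poly}(n)$ bits.

## 5 Small Certificates for Unions of Convex Sets

We prove a weighted form of the upper bound in Theorem 4.3. Call $u$ a *cap* of the weights $w$ if $0\le u\le w$.

THEOREM 5.1. *Let $\mathcal F$ be a finite family of $k$-unions in $\mathbb R^D$ with weights $w$, and let $\theta>0$. Suppose that $\operatorname{miss}^{1+\varepsilon}(x,w)\ge\theta$ for all $x$. Then, for $\Lambda=(1/\varepsilon)^{(2kD)^{O(D)}}$:*

1. *Some cap $u$ with $|u|\le\Lambda\theta$ satisfies $\operatorname{miss}(x,u)\ge(1-\varepsilon)\theta$ for all $x$.*
2. *Some $\Lambda$ or fewer members of $\mathcal F$ have no common point.*

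The Helly bound is the second part with unit weights and $\theta=1$. Put $\gamma=\varepsilon/(8D)$ and $\delta=\gamma/(4D)$.

**Reduction to polytopes.** Choose a finite set $X$ that realizes every pattern of membership in the pieces. Replace each piece $K$ by $\operatorname{conv}(K\cap X)$. The pieces shrink, so the hypothesis persists. Membership of the points of $X$ is unchanged, so both conclusions carry over to the original family. We may thus assume that the pieces are compact, and we discard empty ones.

LEMMA 5.1. *For every nonempty compact convex set $K\subset\mathbb R^D$ there is a polytope $K'$, defined by at most $F=(18/\gamma)^D+2D$ inequalities, with $K\subseteq K'\subseteq K^{1+\gamma}$.*

*Proof.* Translate so that $0\in K$ and work in the span of $K$, which costs at most $2D$ inequalities. Use the norm with unit ball $K-K$. Take a net of mesh $\eta=\gamma/6$ in the dual unit sphere, of size at most $(3/\eta)^D$. Define $K'$ by $\phi(x)\le\max_K\phi$ for all $\phi$ in the net.

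Let $x\in K'$. Then $\|x\|\le1+\eta\|x\|$, so $\|x\|\le2$. Hence every unit functional satisfies $\phi(x)\le\max_K\phi+3\eta$. This means that $x\in K+3\eta(K-K)=K^{1+\gamma}$. □

Applying the lemma repeatedly, we give each piece $K$ polytopes $K_0,\dots,K_D$ with at most $F$ inequalities each, such that
$$K\subseteq K_0,\qquad K_i^{1+\gamma}\subseteq K_{i+1},\qquad K_D\subseteq K^{(1+\gamma)^{2D+1}}\subseteq K^{1+\varepsilon}.\tag{5.1}$$
Using $K_i$ for every piece gives the family *at level $i$*, with function $\operatorname{miss}_i$. By hypothesis, $\operatorname{miss}_i(x,w)\ge\theta$ for all $x$ and $i$.

Consider the range space on $\mathcal F$ whose ranges are the sets of members missed by a point at some level. On $s$ members it has at most $(D+1)(2skF+1)^D$ ranges. Its VC-dimension is therefore at most $V=C_0D^2\log(2kD/\varepsilon)$, for an absolute constant $C_0$.

By sampling, every $u$ with $|u|\le\Lambda'\theta$ has a *sparse version* $\tilde u$. This is a weight vector supported on $O(V\Lambda'^2/\gamma^2)$ members such that
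$$|\operatorname{miss}_i(x,\tilde u)-\operatorname{miss}_i(x,u)|\le\gamma\theta\quad\text{for all }x\text{ and }i.\tag{5.2}$$

**Piercing.** Any region can either be ruled out by a light cap or be used to pierce almost the whole family.

LEMMA 5.2. *Fix a level $i$ and a nonempty set $R\subseteq\mathbb R^D$. At least one of the following holds.*

*(a) Some cap $u$ with $|u|\le2\theta$ has $\operatorname{miss}_i(x,u)\ge\theta$ for all $x\in R$.*

*(b) There is a nonempty $Z\subseteq R$ of size $O(2^V)$ such that the members disjoint from $Z$ at level $i$ have total weight at most $2\theta$.*

*Proof.* Only finitely many membership patterns occur in $R$. If (a) fails, the minimax theorem gives a finitely supported distribution $\mu$ on $R$ with $\mathbb E_{x\sim\mu}\operatorname{miss}_i(x,u)<\theta$ for all caps with $|u|\le2\theta$.

The members that $\mu$ misses with probability at least $1/2$ have weight less than $2\theta$. Otherwise a cap of total $2\theta$ on them would contradict the choice of $\mu$. Every other member has probability above $1/2$, so a $\frac12$-net for the dual range space meets it. □

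**Thin regions.** Call a set $R$ *thin with respect to* a flat $G$ if some affine function $\lambda$ vanishes on $G$ and satisfies $1\le\lambda\le1+\delta$ on $R$. Repeated piercing inside thin regions forces a piece to cover what remains.

LEMMA 5.3. *Let $R_0\supseteq\dots\supseteq R_m$ be subsets of an $m$-flat, with $1\le m\le D$, and let $z_s\in R_s$. Suppose that $R_{t+1}$ is thin with respect to $\operatorname{aff}(z_0,\dots,z_t)$ for each $t<m$. If a convex set $K$ contains $z_0,\dots,z_m$, then $R_m\subseteq K^{1+\gamma}$.*

*Proof.* Let $\lambda_t$ witness the thinness of $R_{t+1}$. For $0\le s,t<m$, put $M_{ts}=\lambda_t(z_{s+1})-\lambda_t(z_s)$. Then $M_{ts}=0$ for $s<t$, $M_{tt}\ge1$, and $|M_{ts}|\le\delta$ for $s>t$. So $M$ is invertible, and the vectors $z_{s+1}-z_s$ form a basis for the directions of the flat.

For $x\in R_m$, write $x-z_m=\sum_sa_s(z_{s+1}-z_s)$. For every $t$,
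$$\Big|\sum_sM_{ts}a_s\Big|=|\lambda_t(x)-\lambda_t(z_m)|\le\delta.$$
Choose $t$ with $|a_t|$ largest. Then $|a_t|\le\delta+m\delta|a_t|$, so $|a_t|\le2\delta$. Hence $x\in K+2m\delta(K-K)\subseteq K^{1+\gamma}$. □

**The induction.** We now build caps for flats of increasing dimension, giving up one level per dimension.

LEMMA 5.4. *For $0\le m\le D$ and every $m$-flat $H$, there is a cap $u$ with $|u|\le\Lambda_m\theta$ and*
$$\operatorname{miss}_{D-m}(x,u)\ge(1-2m\gamma)\theta\quad\text{for all }x\in H.$$
*Here $V+\log\Lambda_m\le(C_1kD^3)^mV$ for an absolute constant $C_1$.*

*Proof.* For $m=0$, take the members missed by the single point of $H$ and scale their weights down to total $\theta$. So $\Lambda_0=1$. Now let $m\ge1$ and $i=D-m$.

*Step 1: boundedly many scales.* Let $G\subset H$ be a flat of dimension less than $m$. Apply the induction hypothesis to an $(m-1)$-flat containing $G$. It gives a cap $u_G$ with
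$$\operatorname{miss}_{i+1}(y,u_G)\ge(1-2(m-1)\gamma)\theta\quad\text{for all }y\in G.$$
Call $x$ *$G$-cheap* if $\operatorname{miss}_i(x,u_G)<(1-2m\gamma)\theta$. Let $\tilde u$ be a sparse version of $u_G$, supported on $N=O(V\Lambda_{m-1}^2/\gamma^2)$ members. We claim that the $G$-cheap points are covered by $O((kN)^m/(\gamma\delta))$ closed slabs, each thin with respect to $G$.

Let $x$ be $G$-cheap. By (5.2),
$$\operatorname{miss}_i(x,\tilde u)<\operatorname{miss}_{i+1}(y,\tilde u)\quad\text{for all }y\in G.$$
Consider the pieces $K$ of these $N$ members for which $x\in K_i$. No point $y\in G$ lies in $K_{i+1}$ for all of them, since such a point would violate the last inequality. By Helly's theorem inside $G$, at most $m$ of these pieces already have this property.

Let $J$ be the intersection of their level-$i$ polytopes. Then $x\in J$, and by (5.1) the compact convex set $J^{1+\gamma}$ is disjoint from $G$. So some affine function $\lambda_J$ vanishes on $G$ and is positive on $J^{1+\gamma}$.

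Normalize it so that $\lambda_J(J)=[1,b]$. Positivity on $J^{1+\gamma}$ gives $1-\frac\gamma2(b-1)>0$, that is, $b<1+2/\gamma$. Hence $J$ is covered by $O(1/(\gamma\delta))$ slabs $\{c\le\lambda_J\le c+\delta\}$ with $c\ge1$. Each is thin with respect to $G$, as witnessed by $\lambda_J/c$. There are at most $(kN)^m$ possible sets $J$, which proves the claim.

*Step 2: a tree of regions.* We build a tree of depth at most $T=km$, with root $H$, and record caps along the way. At a node $R$, apply Lemma 5.2 at level $i$.

- In case (a), record its cap and make $R$ a leaf.
- In case (b), let $Z_R$ be the piercing set and $U_R$ the set of members disjoint from it. Record the restriction of $w$ to $U_R$. If $R$ has depth $T$, make it a leaf.

If $R$ is not a leaf, consider every flat $G$ spanned by at most $m$ points from the piercing sets of $R$ and its ancestors. Record each $u_G$. Form the arrangement of the boundaries of all the slabs that Step 1 gives for these flats. The children of $R$ are its nonempty intersections with those faces that lie, for every $G$, in one of the slabs for $G$.

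Every child is thin with respect to every such $G$. A point of $R$ that lies in no child fails to be $G$-cheap for some $G$.

Let $u$ be the coordinatewise maximum of all recorded caps. It is again a cap.

*Step 3: correctness.* Follow a point $x\in H$ down the tree. If it reaches a leaf of type (a), or lies in no child of an inner node, then a recorded cap gives $\operatorname{miss}_i(x,u)\ge(1-2m\gamma)\theta$.

Otherwise $x$ lies in a chain $R_0\supseteq\dots\supseteq R_T$ of nodes of type (b). Let $C$ be a member that belongs to none of the sets $U_{R_t}$. At level $i$ it meets each of the $km+1$ piercing sets of the chain. So one of its polytopes $K_i$ contains points from $m+1$ of them, at depths $t_0<\dots<t_m$. Lemma 5.3 applies to $R_{t_0},\dots,R_{t_m}$ and gives
$$x\in K_i^{1+\gamma}\subseteq K_{i+1}.$$
Thus every member missed by $x$ at level $i+1$ belongs to some $U_{R_t}$, where $u$ equals $w$. Therefore
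$$\operatorname{miss}_i(x,u)\ge\operatorname{miss}_{i+1}(x,u)=\operatorname{miss}_{i+1}(x,w)\ge\theta.$$

*Step 4: counting.* Put $Y=V+\log\Lambda_{m-1}$. A node considers $2^{O(DV)}$ flats, each with $2^{O(DY)}$ slabs. It therefore has $2^{O(D^2Y)}$ children, and the tree has $2^{O(kD^3Y)}$ nodes. Each node records a total weight of at most $2^{O(DY)}\theta$. Hence $V+\log\Lambda_m\le C_1kD^3Y$. □

*Proof of Theorem 5.1.* Apply Lemma 5.4 with $H=\mathbb R^D$. The resulting cap satisfies
$$\operatorname{miss}(x,u)\ge\operatorname{miss}_0(x,u)\ge(1-\varepsilon/4)\theta,$$
and $\log\Lambda_D\le(2kD)^{O(D)}\log(1/\varepsilon)$. This proves the first part. A sparse version of $u$ has $\operatorname{miss}_0(x,\tilde u)>0$ for all $x$. So the members in its support have no common point. □

## 6 Coresets for Flats in a Fixed Subspace

Fix a linear subspace $W\subseteq\mathbb R^d$ of dimension $m>j$. In this section the queries lie in $W$, and $\operatorname{rad}_W$ denotes the radius under this restriction. The distance to a flat is not convex in the parameters of the flat, but locally it is close to a convex function.

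LEMMA 6.1. *Let $D=k(m-j)(j+1)$. There is a collection of at most $(6/\varepsilon)^{km^2}$ charts. Each chart assigns a query $Q(x)\subseteq W$ to every $x\in\mathbb R^D$. It also assigns to every $p\in\mathbb R^d$ a function $g_p(x)$ that is a minimum of $k$ norms of affine maps. The following hold.*

1. *$\operatorname{dist}(p,Q(x))\le g_p(x)$ for all $p$ and $x$.*
2. *Every query $Q\subseteq W$ equals $Q(x)$ for some chart and some $x$ with $g_p(x)\le(1+\varepsilon)\operatorname{dist}(p,Q)$ for all $p$.*

*Proof.* Let $E\subseteq W$ be a $j$-dimensional subspace. A linear map $X:E\to E^\perp\cap W$ and a vector $b\in E^\perp\cap W$ define the flat $\Phi=\{y+Xy+b:y\in E\}$. The residual
$$a=p-\Pi_Ep-X\Pi_Ep-b$$
is affine in $(X,b)$, and $\operatorname{dist}^2(p,\Phi)=\min_{y\in E}\big(\|y\|^2+\|a+Xy\|^2\big)$. Taking $y=0$ gives the first inequality below, and the Cauchy–Schwarz inequality gives the second:
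$$\operatorname{dist}(p,\Phi)\le\|a\|\le\sqrt{1+\|X\|^2}\,\operatorname{dist}(p,\Phi).$$
Here $\|X\|$ is the operator norm.

Take an $(\varepsilon/2)$-net, in operator norm, of the rank-$j$ orthogonal projections of $W$. It needs at most $(6/\varepsilon)^{m^2}$ elements. Every $j$-flat in $W$ has the form above, with $E$ from the net and $\|X\|\le\varepsilon$. A chart is a $k$-tuple of net elements, $x$ lists the $k$ pairs $(X,b)$, and $g_p$ is the least of the $k$ residual norms. □

Write $N(m,\varepsilon)=(1/\varepsilon)^{2^{\operatorname{poly}(m,k)}}$, for a sufficiently large polynomial.

LEMMA 6.2. *Every finite set $P\subset\mathbb R^d$ has a subset $S$ of size at most $N(m,\varepsilon)$ with $\operatorname{rad}_W(P)\le(1+\varepsilon)\operatorname{rad}_W(S)$.*

*Proof.* Assume $\operatorname{rad}_W(P)>0$, and put $r=\operatorname{rad}_W(P)/(1+\varepsilon)^2$. In each chart, the sets $\{x:g_p(x)\le r\}$ for $p\in P$ are $k$-unions. By (3.1) and Lemma 6.1, a common point of their $(1+\varepsilon)$-dilates would give a query of radius at most $(1+\varepsilon)r<\operatorname{rad}_W(P)$. So at most $h(D,k,1+\varepsilon)$ of these sets already have no common point.

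Let $S$ collect the corresponding points over all charts. By the second part of Lemma 6.1, no query in $W$ covers $S$ with radius $r/(1+\varepsilon)$. Rescaling $\varepsilon$ finishes the proof. □

For sums of squares, the weighted theorem shows that the costs of the points can be truncated at thresholds whose total is only a constant times the optimum.

LEMMA 6.3. *Let $P$ be a multiset of $n$ points in $W$, with $\theta=\operatorname{opt}(P)>0$. There are numbers $t_p\ge0$ with $\sum_pt_p\le N(m,\varepsilon)\,\theta$ such that every query $Q\subseteq W$ satisfies*
$$\sum_{p\in P}\min\{\operatorname{dist}^2(p,Q),t_p\}\ge(1-\varepsilon)\theta.$$

*Proof.* Assume $\varepsilon\le1/10$ and fix a chart. Put $\sigma=1+\varepsilon$, $s_{-1}=0$ and $s_l=\sigma^l\sqrt{\varepsilon\theta/n}$ for $l=0,1,\dots$, stopping at the first $l$ with $s_l^2\ge\theta$. For each $p$ and $l$, take the $k$-union $\{g_p\le s_l\}$ with weight $s_l^2-s_{l-1}^2$.

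The contribution of $p$ to $\operatorname{miss}(x,w)$ is at most $g_p(x)^2$. By (3.1), its contribution to $\operatorname{miss}^\sigma(x,w)$ is at least
$$\min\{\theta,\ \sigma^{-4}g_p(x)^2-\varepsilon\theta/n\}.$$
Since $\sum_pg_p(x)^2\ge\theta$, we get $\operatorname{miss}^\sigma(x,w)\ge(1-5\varepsilon)\theta$ for all $x$.

Theorem 5.1 gives a cap $u$ with $|u|\le\Lambda\theta$ and $\operatorname{miss}(x,u)\ge(1-6\varepsilon)\theta$. Let $t_p$ be the total of $u$ over the members that belong to $p$. Then
$$\sum_p\min\{g_p(x)^2,t_p\}\ge(1-6\varepsilon)\theta\quad\text{for all }x.$$
Add the numbers $t_p$ over all charts. The second part of Lemma 6.1 gives the claim with $8\varepsilon$ in place of $\varepsilon$, and we rescale. □

## 7 Dimensionality Reduction

**Covering.** Lemma 6.2 with $W=\mathbb R^d$ gives the second bound of Theorem 4.1. To remove the dependence on $d$, we combine the coresets of many small subspaces.

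*Proof of Theorem 4.1.* Assume $r^*=\operatorname{rad}(P)>0$. Let $W_0$ be a subspace of dimension $\min\{d,\kappa\}$ that contains an optimal query. Every point of $P$ is within $r^*$ of $W_0$.

Build a tree of subspaces with root $W_0$ and depth $t=\lfloor144\kappa/\varepsilon^2\rfloor$. At a node $W$, let $S_W$ be the set given by Lemma 6.2 for $\varepsilon/4$. The children of $W$ are the spaces $W+\operatorname{span}(p)$ for $p\in S_W$. Let $S$ be the union of all the sets $S_W$. Every node has dimension at most $\kappa+t$, so $S$ has the claimed size.

Suppose that a query $Q$ covers $S$ with radius $r=r^*/(1+\varepsilon)$. Put $U=(I-\Pi_{W_0})\operatorname{span}(Q)$, a subspace of dimension at most $\kappa$.

Consider a node $W$. The set $\Pi_WQ$ is contained in a query inside $W$. So some $p\in S_W$ has
$$\operatorname{dist}^2(p,\Pi_WQ)\ge\frac{r^{*2}}{(1+\varepsilon/4)^2}\ge(1+\varepsilon)r^2.$$
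Take $q\in Q$ with $\|p-q\|\le r$, and let $p^\perp,q^\perp$ be the components orthogonal to $W$. Then
$$\varepsilon r^2\le\|p-\Pi_Wq\|^2-\|p-q\|^2=2\langle p^\perp,q^\perp\rangle-\|q^\perp\|^2.$$
Hence $p^\perp\ne0$. Since $\|p^\perp\|\le r^*\le2r$, the unit vector $v=p^\perp/\|p^\perp\|$ satisfies $\langle v,q\rangle\ge\varepsilon r/4$.

The vector $q'=(I-\Pi_{W_0})q$ lies in $U$, has norm at most $r^*+r\le3r$, and satisfies $\langle v,q'\rangle=\langle v,q\rangle$. Therefore $\|\Pi_Uv\|\ge\varepsilon/12$.

Start at the root and always move to the child $W+\operatorname{span}(p)$. This produces $t+1$ orthonormal vectors $v$. Their squared projections onto $U$ sum to at most $\kappa$, which contradicts $(t+1)\varepsilon^2/144>\kappa$. □

**Sum of squares.** Here the reduction of [16] applies directly.

*Proof of Theorem 4.2.* Choose $m>j$ as in (3.2). Let $P$ be the rows of $A_m$, which lie in an $m$-dimensional subspace $W$, and put $\theta=\operatorname{opt}(P)$. By (3.2), $\theta+\|A-A_m\|_F^2$ is within $\varepsilon\operatorname{opt}(A)$ of $\operatorname{opt}(A)$. It therefore suffices to show that $\operatorname{opt}(S)=(1\pm2\varepsilon)\theta$ and then rescale $\varepsilon$.

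If $\theta=0$, any distribution works. Otherwise, note that only queries inside $W$ matter, because projecting a query onto $W$ does not increase its distance to points of $W$. Let $Q^*$ be optimal for $P$, and take $t_p$ from Lemma 6.3. Put
$$\pi_p=\frac{t_p+\operatorname{dist}^2(p,Q^*)+\theta/n}{T},$$
where the normalizing constant satisfies $T\le(N(m,\varepsilon)+2)\theta$.

The functions
$$f_Q(p)=\frac{\min\{\operatorname{dist}^2(p,Q),t_p\}}{T\pi_p}$$
take values in $[0,1]$. Their superlevel sets are defined by $k+1$ quadratic inequalities in $O(km^2)$ parameters. So, with probability $0.95$, a sample of size $\operatorname{poly}(m,k)\,(T/\varepsilon\theta)^2$ estimates the probability of every superlevel set within $\varepsilon\theta/T$. Integrating over the level gives the same accuracy for every mean $\mathbb Ef_Q$.

The weighted cost of $Q$ on the sample is at least $T$ times the sample mean of $f_Q$. By Lemma 6.3 this is at least $(1-2\varepsilon)\theta$, simultaneously for all $Q$.

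Also $\operatorname{dist}^2(p,Q^*)/(T\pi_p)\in[0,1]$. By Hoeffding's inequality, $Q^*$ costs at most $(1+\varepsilon)\theta$ on the sample with probability $0.95$. □

## 8 Fast construction in low dimension

Once a small coreset is known to exist, Clarkson's reweighting method [11] finds one. It was used in the same way for lines in [2].

*Proof of Theorem 4.5, part 1.* Let $N=N(d,\varepsilon)$, and let $S^*$ be a subset of at most $N$ points as in Theorem 4.1. The sets $\{p:\operatorname{dist}(p,Q)>r\}$ have VC-dimension $\operatorname{poly}(d,k)$.

Give every point weight $1$, and perform $T=\lceil3N\ln n\rceil+1$ rounds of the following.

1. Sample a set $S$ of $\operatorname{poly}(d,k)\,N\log N$ points according to the weights.
2. Compute $\operatorname{rad}(S)$ and an optimal query for $S$. Let $U$ be the set of points of $P$ farther than $\operatorname{rad}(S)$ from this query.
3. If $U$ has more than a $1/(4N)$ fraction of the weight, repeat the round. Otherwise double the weights in $U$.

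Output the sample of largest radius. By the net theorem, each round needs a constant expected number of attempts.

The optimization in step 2 has $\operatorname{poly}(d,k)$ variables and polynomials of constant degree. By [8] it takes time $|S|^{\operatorname{poly}(d,k)}B^{O(1)}$, and each input point can be tested against the result within the same bound. This gives the stated running time.

Suppose that every round had $\operatorname{rad}(S)<\operatorname{rad}(S^*)$. Then every $U$ would meet $S^*$, so some point would reach weight at least $2^{T/N}$. But the total weight is at most $ne^{T/(4N)}$, which is smaller. So the output has radius at least $\operatorname{rad}(S^*)$. □

## 9 Lower Bounds

A *literal* is a statement $[x\in I]$, where $x$ is a real variable and $I$ is a closed interval. A *clause* is a disjunction of literals, and we dilate it by dilating its intervals. We first construct clauses that force a long string into two variables. We then turn clauses into points.

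Fix $\rho\ge1$, and let $\beta$ be the largest power of two with $\beta\le1/(2\rho+2)$.

**Intervals that encode strings.** For an integer $a\ge0$, put
$$I(a)=[\beta^a-\beta^{a+1},\beta^a],\qquad T(a)=[0,\beta^{a+1}].$$
Since $(\rho+1)\beta<1$,
$$I(a')\subseteq T(a)\ \text{ for }a'>a,\qquad I(a)^\rho\cap T(a)^\rho=\emptyset.\tag{9.1}$$
Extend the notation to sequences of digits. The intervals $I(a_1,\dots,a_s)$ and $T(a_1,\dots,a_s)$ are the images of $I(a_s)$ and $T(a_s)$ under the increasing affine map from $[0,1]$ onto $I(a_1,\dots,a_{s-1})$.

Fix $b\ge2$ and $\ell\ge1$, and put $L=b^\ell$. A *block of level $t$* consists of $b^t$ consecutive bit positions ending at a multiple of $b^t$.

Let $s$ be a nonempty bit string with $|s|\le L$ and $b^t\mid|s|$. Read each of its level-$t$ blocks as a binary number. The resulting digit sequence defines intervals $I_t(s)$ and $T_t(s)$. We write $\bar s$ for the bitwise complement of $s$.

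**Tests.** The variables are $x_{t,c}$ for $0\le t\le\ell$ and $y_{t,c}$ for $1\le t\le\ell$, where $c\in\mathbb Z_b$. There are $b(2\ell+1)$ of them. For $s$ and $t$ as above, let $c=|s|/b^t\bmod b$, and define
$$N_0(s)=[x_{0,c}\in I_0(s')],$$
$$N_t(s)=[x_{t,c}\in T_t(s)]\vee[y_{t,c}\in T_t(\bar s)]\quad(t\ge1),$$
where $s'$ is $s$ with its last bit flipped.

The *honest assignment* for $v\in\{0,1\}^L$ sets every $x_{t,c}$ to the midpoint of $I_t(v)$ and every $y_{t,c}$ to the midpoint of $I_t(\bar v)$. It has the following property.

$(*)$ If $s$ and $v$ first differ within the last level-$t$ block of $s$, then $N_t(s)$ is true.

For $t=0$ this holds because $s'$ is a prefix of $v$. For $t\ge1$, either the digit of $v$ in that block exceeds the digit of $s$, or the same is true of the complements. In both cases (9.1) applies.

**Copy clauses.** Let $t\ge1$, and let $s$ and $c$ be as above. Cut the first $|s|-b^t$ positions into blocks according to the base-$b$ expansion of this number, largest blocks first. Cut the last $b^t$ positions into $b$ blocks of level $t-1$.

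For each of these blocks, take the test of its level for the prefix of $s$ that ends with it. Let $G_t(s)$ be the disjunction of these tests. The *copy clauses* are
$$G_t(s)\vee[x_{t,c}\in I_t(s)]\qquad\text{and}\qquad G_t(s)\vee[y_{t,c}\in I_t(\bar s)].$$
At each level, such a clause involves at most $b$ consecutive blocks, counting the last level-$t$ block of $s$. These blocks have distinct indices $c$. So no variable occurs twice in a clause.

There are $2^{O(L)}$ copy clauses. Their intervals lie in $[0,1]$, have length at most $\beta$, and have endpoints with $2^{O(L)}\log(2\rho)$ bits.

LEMMA 9.1.

1. *The honest assignment for $v$ satisfies all copy clauses. It also satisfies $N_\ell(v')$ for every $v'\in\{0,1\}^L$ other than $v$.*
2. *If a real assignment satisfies all dilated copy clauses, then it falsifies the dilated test $N_\ell(v)$ for some $v\in\{0,1\}^L$.*

*Proof.* For the first part, consider a copy clause for $s$. If $s$ is a prefix of $v$, its last literal holds. Otherwise $(*)$ applies to the first block of $G_t(s)$ in which $s$ and $v$ differ. The claim about $N_\ell(v')$ is also an instance of $(*)$.

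For the second part, all literals are dilated. The tests $N_0(s0)$ and $N_0(s1)$ place the same variable in disjoint intervals, so one of them is false. We can therefore choose $v$ bit by bit so that $N_0(s)$ is false for every nonempty prefix $s$ of $v$.

We show that $N_t(s)$ is false whenever $s$ is a prefix of $v$ and the test is defined. The induction is on $|s|$ and then on $t$. Let $t\ge1$. Every test in $G_t(s)$ is false by the induction hypothesis. The two copy clauses then give
$$x_{t,c}\in I_t(s)^\rho,\qquad y_{t,c}\in I_t(\bar s)^\rho.$$
By (9.1), both literals of $N_t(s)$ are false. Taking $s=v$ and $t=\ell$ finishes the proof. □

Let $\Psi$ consist of the copy clauses and the $2^L$ *final clauses* $N_\ell(v)$. The dilate of $\Psi$ is unsatisfiable. Yet $\Psi$ itself becomes satisfiable when any one final clause is removed.

*Proof of the lower bound in Theorem 4.3.* Take $b=\lfloor k/D\rfloor$ and $\ell=\lfloor(D-1)/2\rfloor$. Identify variables that differ only in $c$. This preserves honest assignments and unsatisfiability.

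There are now $2\ell+1\le D$ variables, and each clause has at most $b(2\ell+1)\le k$ literals. So each clause is a $k$-union of slabs in $\mathbb R^D$. Any $2^L-1$ clauses have a common point, but the dilates do not. Hence $h(D,k,\rho)\ge2^{b^\ell}$. □

**From clauses to points.** We represent each variable by the slope of one hyperplane.

LEMMA 9.2. *Let $k\ge2$, $R\ge1$, $c_k=2k(2k^2+1)^{2k}$ and $\rho=24c_kR$. Let $\Psi'$ be a set of clauses in $k$ variables, with no variable occurring twice in a clause. Suppose that its intervals lie in $[0,1]$, have rational endpoints, and have positive length at most $\beta$.*

*In polynomial time one can construct a set $P\subset\mathbb Q^{2k}$, consisting of $k+1$ points per clause and $2k^3$ anchors, such that:*

1. *For every assignment, some $k$ hyperplanes pass within distance $1$ of all anchors and of all points of the clauses that it satisfies.*
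2. *If $k$ hyperplanes cover $P$ with radius $R$, then the dilate of $\Psi'$ is satisfiable.*

*Proof.* Make $k+1$ copies of each clause. In copy $e\in\{0,\dots,k\}$, give every absent variable a dummy literal with center $e/k$ and length $\beta/k$. The dilates of the $k+1$ dummy intervals are disjoint. So under any assignment, some copy has all its dilated dummy literals false. An assignment that satisfies all dilated copies therefore satisfies the dilated clause.

View $\mathbb R^{2k}$ as a product of $k$ planes. Suppose that the $i$th interval of a copy has center $\mu_i\in[0,1]$ and half-length $\omega_i$. The point of this copy has component $p_i=(1,\mu_i)/\omega_i$ in plane $i$.

Let $\Gamma$ be $4kc_kR$ times the largest coordinate of these points. For each $i$ and each $\tau=1,\dots,2k^2$, add an anchor that is zero in plane $i$ and whose other coordinates are $\Gamma(\tau,\tau^2,\dots,\tau^{2k-2})$.

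*First claim.* Given values $x_1,\dots,x_k$, let the $i$th hyperplane consist of the points whose component in plane $i$ is a multiple of $(1,x_i)$. It contains the anchors for $i$. Its distance from a clause point is at most $|\mu_i-x_i|/\omega_i$, which is at most $1$ if the $i$th literal holds.

*Second claim.* Fix $i$. One of the $k$ hyperplanes, say $\langle a,p\rangle=a_0$ with $\|a\|=1$, is within $R$ of at least $2k$ anchors for $i$. On these anchors, $\langle a,p\rangle-a_0$ is a polynomial in $\tau$ of degree at most $2k-2$. By Lagrange interpolation at distinct integers in $[1,2k^2]$, its coefficients have absolute value at most $c_kR$.

Thus $|a_0|\le c_kR$, and every coordinate of $a$ outside plane $i$ has absolute value at most $c_kR/\Gamma$. These coordinates together have norm at most $1/2$. So the component $a_i$ in plane $i$ has norm greater than $1/2$. It follows that different indices $i$ give different hyperplanes, and all $k$ hyperplanes are accounted for.

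Write $a_i/\|a_i\|=(-\sin\phi_i,\cos\phi_i)$. Set $x_i=\tan\phi_i$, or $x_i=0$ if the cosine vanishes.

Let a clause point $p$ be within $R$ of hyperplane $i$. The coordinates outside plane $i$ contribute at most $1/2$ to $|\langle a,p\rangle|$. Hence $|\langle a_i,p_i\rangle|\le3c_kR$, and
$$|\mu_i\cos\phi_i-\sin\phi_i|\le6c_kR\,\omega_i=\rho\omega_i/4\le1/2.$$
Now $1\le|\sin\phi_i|+|\cos\phi_i|\le2|\cos\phi_i|+1/2$, so $|\cos\phi_i|\ge1/4$. Therefore $|x_i-\mu_i|\le\rho\omega_i$. Every dilated copy is thus satisfied. □

**Coreset size.**

*Proof of Theorem 4.4.* Take $b=2$ and $\ell=\lfloor(k-2)/4\rfloor$. Then $\Psi$ has $4\ell+2\le k$ variables and $M$ final clauses. Add unused variables if necessary, and apply Lemma 9.2. The number $n$ of points does not depend on $R$, so we may take $R=\lceil4\alpha n\rceil$. The dilate of $\Psi$ is unsatisfiable, so $\operatorname{rad}(P)>R$ and $\operatorname{opt}(P)>R^2$.

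A subset with fewer than $M$ points omits all points of some final clause. By Lemmas 9.1 and 9.2, its radius is at most $1$. This proves the first part.

For the second part, there is a final clause such that $S$ contains one of its points with probability at most $1/4$. Fix hyperplanes that are within distance $1$ of all other points. The expected weighted cost of those points is at most $n$, so it exceeds $4n$ with probability at most $1/4$. With probability at least $1/2$ we therefore have $\operatorname{opt}(S)\le4n<\operatorname{opt}(P)/\alpha$. □

**Running time.** A constant number of counters can hold a whole truth assignment.

*Proof of Theorem 4.5, part 2.* Fix an integer $g$, and take a 3-CNF formula with $\nu$ variables, where $\nu$ is large. Let $L=2^\ell$ be the least power of two with $L\ge\nu/g$. Split the Boolean variables into $g$ groups of $L$ bits, padding if necessary.

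Give each group its own $4\ell+2$ real variables and its own copy clauses, with $b=2$. In total there are $k=g(4\ell+2)=O(g\log\nu)$ real variables.

A clause of the formula involves at most three groups. For every choice of strings for these groups that falsifies it, add the disjunction of the corresponding tests $N_\ell$. No real variable occurs twice in such a disjunction.

If the formula is satisfiable, the honest assignments satisfy all our clauses. Conversely, suppose that the dilated clauses are satisfiable. Lemma 9.1 gives, for each group, a string whose dilated test is false. These strings cannot falsify a clause of the formula, since the corresponding disjunction would then be false.

Apply Lemma 9.2 with $R=2^n$, where $n$ is the resulting number of points. A satisfiable formula gives
$$\operatorname{rad}(P)\le1,\qquad\operatorname{opt}(P)\le n.$$
An unsatisfiable formula gives
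$$\operatorname{rad}(P)>2^n,\qquad\operatorname{opt}(P)>4^n.$$
A $2^n$-approximation of either quantity distinguishes the two cases.

The construction time, $n$ and $B$ are all at most $2^{O(\nu/g)}\nu^{O(1)}$, with absolute constants in the exponents. For fixed $g$ we have $2^{2^{o(k)}}=2^{\nu^{o(1)}}$. An algorithm as in the theorem would therefore solve 3-SAT in time $2^{O(\nu/g)}$, where the constant does not depend on $g$. Since $g$ is arbitrary, this contradicts ETH. □
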